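\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\perm}{perm}
\newcommand{\B}{\mathrm{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{Double-Cover-Based Characterization of the\\ Worst-Case Error of the Bethe Permanent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bethe permanent is an efficiently computable approximation of the permanent of a non-negative matrix. Ng and Vontobel proposed to study its error through double covers. We prove that double covers determine the worst-case error on every bipartite graph. If $\nu$ is the largest number of cycles formed by two perfect matchings of the graph, then the largest ratio of the permanent to the Bethe permanent, over all edge weights, lies between $2^{\nu}$ and $\e^{14\nu}$. It therefore lies between two fixed powers of the largest double-cover ratio, whatever the size of the graph. For a single matrix, we show that covers of bounded degree do not control the error, but that the double covers of its submatrices control it on the exponential scale.
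\end{abstract}

\section{Introduction}

Consider a non-negative matrix $A=(a_{i,j})$ of size $n\times n$ whose permanent
\[
\perm(A)\defeq\sum_{\sigma\in\mathcal S_n}\prod_{i=1}^n a_{i,\sigma(i)}
\]
is positive. Since this sum is hard to evaluate, it is often replaced by the Bethe permanent $\perm_\B(A)$, which is obtained from a concave maximization problem. Vontobel~\cite{Von13a,Von13b} showed that
\[
\perm_\B(A)=\limsup_{M\to\infty}\perm_{\B,M}(A),\qquad
\perm_{\B,M}(A)\defeq\bigl(\E\perm(\tilde A)\bigr)^{1/M}.
\]
Here the random $M$-cover $\tilde A$ is obtained by replacing every entry $a_{i,j}$ by $a_{i,j}$ times an independent, uniformly distributed permutation matrix of size $M\times M$. We write
\[
\rho(A)\defeq\frac{\perm(A)}{\perm_\B(A)},\qquad
\rho_M(A)\defeq\frac{\perm(A)}{\perm_{\B,M}(A)}.
\]

Ng and Vontobel~\cite[Proposition~2]{NV22} found the formula
\begin{equation}\label{eq:NV}
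\rho_2(A)^{-2}=\sum_{\sigma_1,\sigma_2\in\mathcal S_n}p(\sigma_1)\,p(\sigma_2)\,2^{-c(\sigma_1,\sigma_2)},
\end{equation}
in which $p(\sigma)\defeq\prod_i a_{i,\sigma(i)}/\perm(A)$ and $c(\sigma_1,\sigma_2)$ counts the cycles in the symmetric difference of the perfect matchings $\sigma_1$ and $\sigma_2$. They deduced that $\rho\sim\sqrt2\,\rho_2^2$ for all-one matrices, and they proposed $\rho_2$ as a tractable route to $\rho$. The rule of thumb $\rho\approx\rho_2^2$ is discussed further in~\cite{HKV24,WV26}. This leaves open whether double covers bound $\rho$ from above beyond special families of matrices.

Our main result gives such a bound for every pattern of zeros. Let $G$ be a bipartite graph with a perfect matching, and let $\nu(G)$ be the maximum of $c(\sigma_1,\sigma_2)$ over its perfect matchings. Then every matrix $A$ supported on $G$ satisfies
\begin{equation}\label{eq:main}
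\perm(A)\le \e^{14\,\nu(G)}\cdot\perm_\B(A),
\end{equation}
and some such matrix has $\rho(A)=2^{\nu(G)}$. The size of the matrix does not appear in these bounds. Together with two further results, this gives the following picture.
\begin{itemize}
\item Let $\rho(G)$ and $\rho_2(G)$ be the suprema of the two ratios over all matrices supported on $G$. Then
\[
\rho_2(G)^2\le\rho(G)\le\rho_2(G)^{98}.
\]
\item No such upper bound holds matrix by matrix. For every $k$ there are $0/1$ matrices for which $\rho_2,\dots,\rho_k$ are at most $\e^2$, while $\rho$ grows exponentially with $n$.
\item For a single matrix, the remedy is to include its submatrices. If all of them have $\rho_2\le\e^{o(n)}$, then $\rho(A)\le\e^{o(n)}$, with an explicit rate.
\end{itemize}

Several bounds on $\rho(A)$ are known. Gurvits~\cite{Gur11}, building on Schrijver~\cite{Sch98}, proved $\rho(A)\ge1$. Anari and Rezaei~\cite{AR19} proved $\rho(A)\le2^{n/2}$, and the matrices that come close to this bound are the starting point of the algorithms in~\cite{Ana26,NP26}. Matrices of low non-negative rank are treated in~\cite{ACSS21}. The closest earlier result is that of Dong and Jain~\cite{DJ26}, who proved $\rho(A)\le2^{2n/g}$ when the support graph has girth $g$. As $\nu(G)\le2n/g$, the bound~\eqref{eq:main} implies those of~\cite{AR19,DJ26} up to the constant in the exponent, though it does not recover their sharp constants. Unlike them, it has an exponent of the correct order on every graph. For example, a straight chain of hexagons has girth six and linearly many disjoint cycles, but $\nu=1$. There the girth bound is exponential and~\eqref{eq:main} is a constant.

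Section~\ref{sec:prelim} collects the facts that we use. Sections~\ref{sec:graph}--\ref{sec:sub} present the three results listed above, and Section~\ref{sec:concl} states what remains open. Complete proofs are in the appendices.

Some of our tools come from other settings. The link between maximum entropy and face dimension appears in~\cite{OAI26}, which proves entropy lower bounds for general graphs, and it is related to stochastic localization~\cite{Eld20}. We claim no novelty for the form of it in Lemma~\ref{lem:trace}. The recursion~\eqref{eq:coalescent} is that of Kingman's coalescent~\cite{Kin82}, and Lemma~\ref{lem:region} is a standard region-growing argument (compare~\cite{Sey95}). Appendix~\ref{app:sub} uses the switching identity of Heilmann and Lieb~\cite{HL72}, a walk on Godsil's path tree~\cite{God81}, and the Bethe functional with monomers studied by Lelarge~\cite{Lel14}.

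\section{Support Graphs and Entropy Functions}\label{sec:prelim}

We identify rows and columns with the vertices of a bipartite graph, non-zero entries with its edges, and permutations with perfect matchings. Let $\Gamma(G)$ be the set of doubly stochastic matrices supported on $G$. It is the convex hull of the perfect matchings of $G$. With $0\ln0=0$, put
\[
\phi(z)\defeq-z\ln z+(1-z)\ln(1-z),\qquad H_\B(P)\defeq\sum_e\phi(P_e).
\]
Note that $\phi(1-z)=-\phi(z)$. If $G$ is the support graph of $A$, then~\cite{Von13a}
\begin{equation}\label{eq:bethe}
\ln\perm_\B(A)=\max_{P\in\Gamma(G)}\Bigl(\sum_eP_e\ln a_e+H_\B(P)\Bigr).
\end{equation}

Let $H(P)$ be the largest entropy of a random permutation matrix with mean $P$, and let
\[
\Delta(P)\defeq H(P)-H_\B(P).
\]
By compactness, $H$ is upper semicontinuous. If $P_A$ is the mean of the distribution $p$ in~\eqref{eq:NV}, then $\ln\perm(A)$ equals the entropy of $p$ plus $\sum_e(P_A)_e\ln a_e$. Hence
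\begin{equation}\label{eq:gap}
\ln\rho(A)\le\Delta(P_A).
\end{equation}

Besides~\eqref{eq:NV}, we use the following known results.
\begin{itemize}
\item (F1) The function $\sum_j\phi(z_j)$ is concave on the probability simplex~\cite[Section~IV]{Von13a}. In particular, $H_\B$ is concave on $\Gamma(G)$.
\item (F2) A $3$-regular bipartite multigraph with $N$ vertices on each side has at least $(4/3)^N$ perfect matchings~\cite{Voo79,Sch98}.
\item (F3) On the relative interior of $\Gamma(G)$, the function $H$ is smooth. Its Hessian on the tangent space of $\Gamma(G)$ is $-\Sigma^{-1}$, where $\Sigma$ is the covariance of the entropy-maximizing distribution. This is Legendre duality for exponential families~\cite[Section~3]{WJ08}.
\item (F4) It holds that $\rho_2(A)\le\rho(A)$. Indeed, Gurvits's inequality~\cite{Gur11} gives $\perm(\tilde A)\ge\perm_\B(\tilde A)$ for every double cover $\tilde A$, and lifting a maximizer of~\eqref{eq:bethe} gives $\perm_\B(\tilde A)\ge\perm_\B(A)^2$.
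\end{itemize}

\section{Double-Cover-Based Analysis: Fixed Support Graph}\label{sec:graph}

The number $\nu(G)$ is the largest exponent that can occur in~\eqref{eq:NV}. It governs the worst case of both ratios.

\begin{theorem}\label{thm:graph}
Let $G$ be a bipartite graph with a perfect matching, and let $\nu\defeq\nu(G)$. Then $\Delta(P)\le14\nu$ for all $P\in\Gamma(G)$, and
\[
2^{\nu}\le\rho(G)\le\e^{14\nu},\qquad (4/3)^{\nu/2}\le\rho_2(G)\le2^{\nu/2}.
\]
Consequently, $\rho_2(G)^2\le\rho(G)\le\rho_2(G)^{98}$.
\end{theorem}

Thus, along a sequence of graphs, the Bethe permanent is accurate for all weights within a constant, polynomial, or subexponential factor if and only if $\nu$ is $O(1)$, $O(\ln n)$, or $o(n)$, respectively.

\begin{proof}
The steps are outlined next and carried out in Appendix~\ref{app:graph}.
\end{proof}

The substance of the theorem is the upper bound on $\Delta$.
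\begin{itemize}
\item Three perfect matchings of $G$ can be pairwise different in only $O(\nu^2)$ rows. This is the step that passes from two matchings to more than two.
\item For a suitable second-order operator $\cL$, the quantity $-\cL\Delta(P)$ is the number of non-trivial components of the support of $P$.
\item From the first step we build a function $u$ with $0\le u\le O(1+\ln\nu)$. It satisfies $\cL u<-1$ unless the support consists of cycles and isolated edges.
\item At a maximum of $\Delta-u$, the support therefore either splits or has at most one cycle. A split costs the logarithm of the \emph{smaller} of the two values of $\nu$, plus a constant, and these costs add up to $O(\nu)$.
\end{itemize}

\section{Double-Cover-Based Analysis: A Single Matrix}\label{sec:single}

The suprema in Theorem~\ref{thm:graph} cannot be dropped, even if covers of higher degree are allowed.

\begin{proposition}\label{prop:example}
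For all integers $k,K\ge2$ there is a $0/1$ matrix $A$ of size $n=2kK+1$ such that
\[
\rho_M(A)\le\e^2\quad\text{for all }M\le k,\qquad\text{and}\qquad\rho(A)\ge\exp\Bigl(\frac{K-1}{8k}\Bigr).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

Each perfect matching of this matrix runs through one of $k$ long chains. Two matchings in the same chain typically form many cycles, whereas two matchings in different chains form one. The latter pairs dominate~\eqref{eq:NV}.

\section{Double-Cover-Based Analysis: All Submatrices}\label{sec:sub}

In that example, a submatrix that keeps only one chain has a large double-cover ratio. The next theorem shows that an exponentially large error is always visible in this way. Let $\rho_2^*(A)$ be the maximum of $\rho_2$ over all square submatrices of $A$ with positive permanent.

\begin{theorem}\label{thm:sub}
Let $A$ be a non-negative matrix of size $n\times n$ with positive permanent, and let $x\defeq\frac1n\ln\rho_2^*(A)$. Then
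\[
\frac1n\ln\rho(A)\le82\sqrt{x\ln(1/x)}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

The proof allows unmatched vertices and lets their weight grow. Along this path, the error changes no faster than the expected total length of the cycles formed by two independent matchings. The number of these cycles is controlled by $\rho_2^*(A)$, and long cycles are unlikely.

\begin{corollary}[of Theorem~\ref{thm:sub}]
Consider a family of non-negative matrices that is closed under taking square submatrices. Then $\rho=\e^{o(n)}$ uniformly over its members with positive permanent if and only if $\rho_2=\e^{o(n)}$ uniformly over them.
\end{corollary}

\begin{proof}
If $\ln\rho_2\le f(m)=o(m)$ for the members of size $m$, then $\ln\rho_2^*\le\max_{m\le n}f(m)=o(n)$ for those of size $n$, and Theorem~\ref{thm:sub} applies. The converse is (F4).
\end{proof}

\section{Conclusion}\label{sec:concl}

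We end with two questions that are not settled here.
\begin{itemize}
\item The constant in~\eqref{eq:main} has not been optimized, but the base $\e^{14}$ cannot be lowered below $\e$. Border the $m\times m$ identity matrix by a row and a column of ones, with a zero in the corner. This matrix has $\nu=1$ and permanent $m$. By (F1) and symmetry, $\ln\perm_\B=m\,\phi(1/m)$, so $\rho=(1-1/m)^{1-m}\to\e$. We do not know whether $\rho(G)\le\e^{\nu(G)}$ always holds.
\item We do not expect the square root in Theorem~\ref{thm:sub} to be optimal. We conjecture that $\ln\rho(A)$ is at most a universal constant times the mean of $c(\sigma_1,\sigma_2)$ under $p\times p$. By~\eqref{eq:meanc}, this would give $\ln\rho(A)=O(\ln\rho_2^*(A))$.
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\subsection{The elementary bounds}

The bound $\rho_2(G)\le2^{\nu/2}$ follows from~\eqref{eq:NV}. Now choose two perfect matchings that form $\nu$ cycles, and let $A$ be the $0/1$ matrix of their union. Then $\perm(A)=2^\nu$. Every row of $A$ has at most two non-zero entries, so $H_\B$ vanishes on the feasible set of~\eqref{eq:bethe}, and $\rho(A)=2^\nu$. Under $p\times p$, the variable $c$ is binomial with parameters $\nu$ and $1/2$, so $\rho_2(A)=(4/3)^{\nu/2}$.

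In view of~\eqref{eq:gap} and $28/\ln(4/3)<98$, it remains to prove $\Delta\le14\nu$ on $\Gamma(G)$. If $\nu=0$, then $\Gamma(G)$ is a single permutation matrix and $\Delta=0$.

\subsection{Three perfect matchings}

A \emph{feedback set} of a digraph is a set of vertices that meets every directed cycle. Loops count as cycles of length one.

\begin{lemma}\label{lem:region}
Let $\delta>0$ and let $r$ be a positive integer. A digraph with $1\le N\le(1+\delta)^r$ vertices and no directed cycle of length at most $2r$ has a feedback set of size at most $\delta N\log_2N$.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=1$ being clear. Fix a vertex $v$. Its out-ball and its in-ball of radius $r$ meet only in $v$. After reversing all arcs if necessary, the out-balls $V_0\subseteq\dots\subseteq V_r$ around $v$ thus have at most $(N+1)/2<N$ vertices. Some $i<r$ has $|V_{i+1}|\le(1+\delta)|V_i|$, since otherwise $|V_r|>N$.

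Delete $S\defeq V_{i+1}\setminus V_i$. Every remaining cycle lies inside $V_i$ or outside $V_{i+1}$. Induction gives a feedback set of size at most
\[
|S|+\delta|V_i|\log_2|V_i|+\delta(N-|V_i|)\log_2N .
\]
If $S$ is empty, we are done. Otherwise $|V_i|\le N/2$, and the first two terms add up to at most $\delta|V_i|\log_2(2|V_i|)\le\delta|V_i|\log_2N$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $\nu=\nu(G)\ge1$. Three perfect matchings of $G$ are pairwise different in at most $1.4\cdot10^6\,\nu^2$ rows.
\end{lemma}

\begin{proof}
Let $N$ be the number of such rows. We may assume $N>2^{20}$.

In the sum of the three matchings, the edge multiplicities at a vertex are $(3)$, $(2,1)$, or $(1,1,1)$. Call the vertices of the last kind branch vertices. Every edge at a branch vertex starts a path that passes through vertices of type $(2,1)$ and ends at a branch vertex. The multiplicities along it are $1,2,1,\dots,2,1$, so its length is odd. Replacing these paths by edges gives a $3$-regular bipartite multigraph $G_3$ with $N$ vertices on each side.

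A perfect matching $\tau$ of $G_3$ extends to one of $G$. Take the edges of multiplicity one on the paths in $\tau$, and the edges of multiplicity two on the other paths. On components without branch vertices, use the first of the three given matchings. This extension preserves the number of cycles formed by two matchings. Hence two perfect matchings of $G_3$ form at most $\nu$ cycles, where a pair of parallel edges counts as a cycle.

Let $D_\tau$ be the digraph obtained from $G_3$ by directing the edges outside $\tau$ from rows to columns and contracting the edges of $\tau$. Its directed cycles are the $\tau$-alternating cycles. Disjoint alternating cycles can be switched simultaneously, so $D_\tau$ has at most $\nu$ vertex-disjoint directed cycles. Put
\[
\delta\defeq\frac1{38\log_2N},\qquad r\defeq\bigl\lceil38(\log_2N)^2\bigr\rceil,
\]
so that $(1+\delta)^r\ge2^{\delta r}\ge N$. Delete the vertices of a maximal family of disjoint cycles of length at most $2r$, and apply Lemma~\ref{lem:region} to the rest. This gives a feedback set of $D_\tau$ of size at most
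\[
f\defeq2r\nu+N/38 .
\]

A feedback set of $D_\tau$ is a subset of $\tau$. No other perfect matching contains it, as the symmetric difference would contain an alternating cycle that avoids it. So $\tau$ is determined by at most $f$ of its edges, and (F2) gives
\[
(4/3)^N\le\sum_{j\le f}\binom Nj3^j\le27^f\sum_j\binom Nj9^{-j}=27^f(10/9)^N .
\]
Therefore $f\ge N\ln(6/5)/\ln27\ge N/19$, which yields $N\le76r\nu\le3000\,\nu(\log_2N)^2$. For $N\ge2^{20}$ we have $(\log_2N)^2\le\frac{400}{1024}\sqrt N$. Thus $\sqrt N\le1172\,\nu$.
\end{proof}

\subsection{A differential operator}

Let $P$ be doubly stochastic with support graph exactly $G$, so that $P$ lies in the relative interior of $\Gamma(G)$. Call a component of $G$ \emph{non-trivial} if it has more than one edge. Every edge of such a component has $0<P_e<1$, and all other edges have $P_e=1$.

Let $X$ be the random permutation matrix of maximum entropy with mean $P$, and let $\Sigma$ be its covariance. For a function $f$ on $\Gamma(G)$ that is twice continuously differentiable near $P$, define
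\[
\cL f(P)\defeq\E\Bigl[\frac{d^2}{dz^2}f\bigl(P+z(X-P)\bigr)\Big|_{z=0}\Bigr]
=\operatorname{tr}\bigl(\Sigma\,\nabla^2f(P)\bigr).
\]
At a local maximum of $f$ we have $\cL f\le0$. Since $X_e$ has variance $P_e(1-P_e)$,
\begin{equation}\label{eq:separable}
\cL\sum_eg(P_e)=\sum_{e:\,0<P_e<1}P_e(1-P_e)\,g''(P_e).
\end{equation}

\begin{lemma}\label{lem:trace}
If $G$ has $k$ non-trivial components, then $\cL\Delta(P)=-k$.
\end{lemma}

\begin{proof}
Let these components have $E'$ edges and $n'$ rows in total. The incidence matrix of a connected bipartite graph has rank one less than the number of vertices, so $\dim\Gamma(G)=E'-2n'+k$. By (F3), $\cL H=-(E'-2n'+k)$. Moreover, $z(1-z)\phi''(z)=2z-1$, so~\eqref{eq:separable} gives $\cL H_\B=2n'-E'$.
\end{proof}

\subsection{The function $u$}

For $m\ge2$ define
\[
d_m(P)\defeq\sum_eg_m(P_e),\qquad g_m(z)\defeq1-2z-(1-z)^m+z^m .
\]
Take $m$ independent random permutations with mean $P$, and let $R_i$ be the number of different values that they take in row~$i$. Since $\max(R_i-2,0)=R_i-2+\mathbf 1[R_i=1]$, we have
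\begin{equation}\label{eq:dm}
d_m(P)=\sum_i\E\max(R_i-2,0).
\end{equation}
Hence $0=d_2\le d_3\le\cdots\le n^2$, with limit $d_\infty=\sum_i\max(\deg(i)-2,0)$, where degrees are taken in the support of $P$. The quantity $\max(R_i-2,0)$ is at most the number of triples of samples that are pairwise different in row $i$. This gives
\begin{equation}\label{eq:dm3}
d_m\le\binom m3d_3 .
\end{equation}
Finally, $z(1-z)g_m''(z)=-m(m-1)\bigl(g_m(z)-g_{m-1}(z)\bigr)$, so that for $m\ge3$,
\begin{equation}\label{eq:coalescent}
\cL d_m=-m(m-1)(d_m-d_{m-1}).
\end{equation}

We now define the continuous, non-negative function
\[
u(P)\defeq\frac65\sum_{m\ge3}\frac{\ln\bigl(1+6d_m(P)\bigr)}{m(m-1)} .
\]

\begin{lemma}\label{lem:u}
(a) If $P\in\Gamma(G)$ and $\nu=\nu(G)\ge1$, then $u(P)\le12.3+1.2\ln\nu$.

(b) If the support of $P$ has a non-trivial component that is not a cycle, then $\cL u(P)\le-36/35$.
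\end{lemma}

\begin{proof}
(a) By~\eqref{eq:dm} and Lemma~\ref{lem:three}, $1+6d_3\le\e^{16}\nu^2$. We have $\sum_{m\ge3}\frac1{m(m-1)}=\frac12$ and
\[
\sum_{m\ge3}\frac{\ln\binom m3}{m(m-1)}=\sum_{j\ge4}\frac1{j-1}\ln\frac j{j-3}\le\sum_{j\ge4}\frac3{(j-1)(j-3)}=\frac94 .
\]
So~\eqref{eq:dm3} gives $u\le\frac35(16+2\ln\nu)+\frac65\cdot\frac94$.

(b) A non-trivial component has equally many rows and columns, and all its degrees are at least two. If it is not a cycle, it therefore has a row of degree at least three, and $d_\infty\ge1$. Near $P$, the first two derivatives of $d_m$ are bounded uniformly in $m$, so we may differentiate term by term. Concavity of the logarithm and~\eqref{eq:coalescent} give
\[
\cL u\le-\frac65\sum_{m\ge3}\frac{6(d_m-d_{m-1})}{1+6d_m}\le-\frac65\cdot\frac{6d_\infty}{1+6d_\infty}\le-\frac{36}{35}. \qedhere
\]
\end{proof}

\subsection{The induction}

Let $\alpha(\nu)\defeq14\nu-13.2-1.2\ln\nu$. This function is increasing for $\nu\ge1$, and $\alpha(1)=0.8>\ln2$. For $\nu_1\ge\nu_2\ge1$,
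\begin{equation}\label{eq:super}
\alpha(\nu_1+\nu_2)-\alpha(\nu_1)-\alpha(\nu_2)=13.2+1.2\ln\frac{\nu_1\nu_2}{\nu_1+\nu_2}\ge12.3+1.2\ln\nu_2 .
\end{equation}
We claim that every bipartite graph $G$ with $\nu(G)\ge1$ satisfies
\begin{equation}\label{eq:claim}
\Delta(P)-u(P)\le\alpha(\nu(G))\qquad\text{for all }P\in\Gamma(G).
\end{equation}
Together with Lemma~\ref{lem:u}(a), this gives $\Delta\le14\nu(G)$ and proves the theorem.

We use induction on the number of edges of $G$. The function $\Delta-u$ is upper semicontinuous, so it suffices to check~\eqref{eq:claim} at a maximizer $P$.

Suppose first that the support $G'$ of $P$ is a proper subgraph of $G$. If $\nu(G')=0$, then $\Delta(P)=u(P)=0$. Otherwise the induction hypothesis applies to $G'$, and $\nu(G')\le\nu(G)$. So we may assume that the support of $P$ is $G$. There are three cases.
\begin{itemize}
\item \emph{$G$ has at least two non-trivial components.} Write $G$ as a vertex-disjoint union of $G_1$ and $G_2$ such that $\nu_i\defeq\nu(G_i)$ satisfy $\nu_1\ge\nu_2\ge1$. Then $\nu(G)=\nu_1+\nu_2$. Let $P_1$ and $P_2$ be the blocks of $P$. Subadditivity of entropy gives $\Delta(P)\le\Delta(P_1)+\Delta(P_2)$, and~\eqref{eq:dm} gives $u(P)\ge u(P_1)$. By the induction hypothesis, Lemma~\ref{lem:u}(a), and~\eqref{eq:super},
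\[
\Delta(P)-u(P)\le\alpha(\nu_1)+\alpha(\nu_2)+u(P_2)\le\alpha(\nu_1+\nu_2).
\]
\item \emph{$G$ has one non-trivial component, and it is a cycle.} Then $H(P)\le\ln2$ and $H_\B(P)=0$, so $\Delta(P)-u(P)\le\alpha(1)$.
\item \emph{$G$ has one non-trivial component, and it is not a cycle.} Lemmas~\ref{lem:trace} and~\ref{lem:u}(b) give $\cL(\Delta-u)(P)\ge1/35$. This is impossible at a maximizer in the relative interior of $\Gamma(G)$.
\end{itemize}
This proves~\eqref{eq:claim}. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Consider the following digraph. It has a hub and $k$ chains, and each chain consists of $K$ layers of two vertices. In each chain, include all arcs from the hub to the first layer, from each layer to the next, and from the last layer to the hub. Put a loop at every vertex except the hub. Let $A$ be the adjacency matrix. A permutation supported on $A$ consists of one cycle through the hub and of loops. Hence $\perm(A)=k2^K$.

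Let $M\le k$ and let $\tilde A$ be a random $M$-cover. After permuting columns, we may assume that the non-zero diagonal blocks of $\tilde A$ are identity matrices. The other non-zero blocks remain independent and uniform. Assign to each of the $M$ copies of the hub a cycle through the hub, using $M$ different chains. There are $k(k-1)\cdots(k-M+1)\,2^{KM}$ assignments.

Each assigned cycle lifts to a unique walk from its copy of the hub to a copy of the hub. The cycles share no arcs, so the endpoints of these walks are independent and uniform. With probability $M!/M^M$ they are distinct. In that case the walks, together with loops at all remaining vertices, form a permutation supported on $\tilde A$. Different assignments give different permutations. Since $\prod_{i<M}(1-i/k)\ge M!/M^M\ge\e^{-M}$, we obtain
\[
\E\perm(\tilde A)\ge\e^{-2M}(k2^K)^M,
\]
that is, $\rho_M(A)\le\e^2$.

By (F1), the maximum in~\eqref{eq:bethe} is attained at a point that is invariant under permuting the chains and under exchanging the two vertices of a layer. With $f\defeq1/(2k)$, the only such point has value $f$ on the arcs at the hub, $1-f$ on the loops, and $f/2$ on all other arcs. Thus
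\[
\ln\perm_\B(A)=2k\,\phi(f)+2k(K-1)\bigl(2\phi(f/2)-\phi(f)\bigr).
\]
The function $(1-z)\ln(1-z)$ vanishes at $0$ and has second derivative at least $1$. Hence $2\phi(f/2)-\phi(f)\le f\ln2-f^2/4$. Also $2k\,\phi(f)\le\ln(2k)$. Altogether, $\ln\perm_\B(A)\le\ln(k2^K)-(K-1)/(8k)$. \qed

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

If $x=0$, then~\eqref{eq:NV} shows that $A$ has a single perfect matching, and $\rho(A)=1$. So let $x>0$. Since $c\le n/2$, we have $x\le(\ln2)/4$. Put
\[
y\defeq\ln(1/x)\ge1.75,\qquad t\defeq\sqrt{xy}\in\bigl[\sqrt x,\ \e^{-1/2}\bigr].
\]

\subsection{Scaling}

We may assume that every edge of the support graph $G$ lies in a perfect matching. Indeed, after permuting rows and columns, $A$ is block triangular with fully indecomposable diagonal blocks. Erasing the entries outside these blocks does not change $\rho(A)$. Nor does it increase $\rho_2^*(A)$: a submatrix of the new matrix with positive permanent takes equally many rows and columns from each block, so it has the same perfect matchings as the corresponding submatrix of $A$. Below we only use the inequality $\rho_2^*(A)\le\e^{nx}$.

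Let $Q$ maximize the objective in~\eqref{eq:bethe} over the set $(1-t)\,\Gamma(G)$. We have $\phi'(z)=-\ln\bigl(z(1-z)\bigr)-2$, which tends to $+\infty$ at $0$. Hence $Q_e>0$ on all edges, and the Lagrange conditions say that $a_{i,j}/\bigl(Q_{i,j}(1-Q_{i,j})\bigr)$ is a row factor times a column factor. Scaling rows and columns changes none of our ratios, so we may assume that
\[
a_e=Q_e(1-Q_e).
\]
In particular, all row and column sums of $A$ are at most $1$.

For a doubly substochastic $P$ supported on $G$, let $q_v\defeq1-\sum_{e\ni v}P_e$. For $s>0$ define
\[
F_s(P)\defeq\sum_e\bigl(P_e\ln a_e+\phi(P_e)\bigr)+\sum_vq_v\ln\frac s{q_v}.
\]
If $h$ is the binary entropy function, then the non-linear part of $F_s$ equals
\[
\frac12\sum_v\Bigl(\sum_{e\ni v}\phi(P_e)+\phi(q_v)+h(q_v)\Bigr).
\]
So $F_s$ is concave by (F1). For an edge $e=vw$,
\begin{equation}\label{eq:grad}
\frac{\partial F_s}{\partial P_e}=\ln\theta_e,\qquad\theta_e\defeq\frac{a_e\,q_vq_w}{s^2P_e(1-P_e)}.
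\end{equation}
This gradient vanishes for $s=t$ and $P=Q$. Therefore $\max F_t=F_t(Q)=\sum_e\ln(1-Q_e)$.

Insert $Q'\defeq Q/(1-t)$ into~\eqref{eq:bethe} and use $(1-Q'_e)\ln\frac{1-Q'_e}{1-Q_e}\ge Q_e-Q'_e$. This gives
\begin{equation}\label{eq:monomercost}
\ln\perm_\B(A)\ge\max F_t+n\ln(1-t)-nt\ge\max F_t-3nt .
\end{equation}

\subsection{Interpolation}

For an induced subgraph $J$ of $G$, define
\[
Z_s(J)\defeq\sum_\tau s^{|V(J)|-2|\tau|}\prod_{e\in\tau}a_e,
\]
where $\tau$ ranges over all matchings of $J$. Let $\tau_1,\tau_2$ be independent matchings of $G$ with probabilities proportional to the terms of $Z_s(G)$, and let $P(s)$ be their mean. The symmetric difference of $\tau_1$ and $\tau_2$ consists of paths and cycles. Let $\Lambda(s)$ be the expected total length of the cycles.

\begin{lemma}\label{lem:integral}
We have $\displaystyle\ln\rho(A)\le3nt+\int_t^\infty\Lambda(s)\,\frac{ds}s$.
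\end{lemma}

\begin{proof}
Let $D(s)\defeq\ln Z_s(G)-F_s(P(s))$. Since $Z_t(G)\ge\perm(A)$, inequality~\eqref{eq:monomercost} gives $\ln\rho(A)\le D(t)+3nt$. The quantity $D(s)$ is the entropy of $\tau_1$ minus the non-linear part of $F_s(P(s))$, so it tends to $0$ as $s\to\infty$. It remains to show that $|sD'(s)|\le\Lambda(s)$.

The derivative of $\ln Z_s(G)$ and the partial derivative of $F_s$ in $s$ both equal $\sum_vq_v/s$. With $\theta_e$ evaluated at $P=P(s)$, we therefore get from~\eqref{eq:grad}
\begin{equation}\label{eq:Dprime}
sD'(s)=-\sum_e sP_e'(s)\ln\theta_e .
\end{equation}

Fix $e=vw$. Consider a pair $(\tau_1,\tau_2)$ in which $e\in\tau_1\setminus\tau_2$ lies on a path. Remove $e$, and exchange the two matchings along the piece of the path that starts at $v$, which may be empty. Now $w$ is unmatched in the first matching and $v$ in the second. Every pair with this property arises exactly once. Indeed, in such a pair the path starting at $v$ cannot end at $w$, because it would have even length and $G$ is bipartite. So the operation can be reversed. Comparing weights, and adding the symmetric case $e\in\tau_2\setminus\tau_1$, we find
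\[
\Pr(e\text{ lies on a path})=2a_eq_vq_w/s^2=2P_e(1-P_e)\,\theta_e .
\]
Hence $\theta_e\le1$ and $\Pr(e\text{ lies on a cycle})=2P_e(1-P_e)(1-\theta_e)$.

Next,
\[
sP_e'(s)=-2\operatorname{Cov}\bigl(\mathbf 1[e\in\tau_1],|\tau_1|\bigr)
=-\E\Bigl[\bigl(\mathbf 1[e\in\tau_1]-\mathbf 1[e\in\tau_2]\bigr)\bigl(|\tau_1|-|\tau_2|\bigr)\Bigr].
\]
Exchanging the matchings on a component of the symmetric difference preserves probabilities. So only the component of $e$ contributes to this expectation. Its contribution to $|\tau_1|-|\tau_2|$ is $0$ for a cycle and at most $1$ in absolute value for a path. Thus $|sP_e'(s)|\le2P_e(1-P_e)\theta_e$. Insert this into~\eqref{eq:Dprime} and use $\theta\ln(1/\theta)\le1-\theta$.
\end{proof}

\subsection{The number and the length of the cycles}

\begin{lemma}\label{lem:number}
The expected number of cycles formed by $\tau_1$ and $\tau_2$ is at most $5nx$.
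\end{lemma}

\begin{proof}
For a set $U$ with equally many rows and columns, let $A_U$ be the corresponding submatrix. Put $Y_U(z)\defeq\sum_\gamma a^\gamma z^{c(\gamma)}$. Here $\gamma$ ranges over the partitions of $U$ into cycles and doubled edges, $c(\gamma)$ is the number of cycles, and $a^\gamma$ is the product of the edge weights with multiplicity. Each $\gamma$ comes from $2^{c(\gamma)}$ ordered pairs of perfect matchings. So $Y_U(2)=\perm(A_U)^2$ and, by~\eqref{eq:NV}, $Y_U(2)\le\e^{2nx}Y_U(1)$. This also holds if $U$ is empty or $\perm(A_U)=0$.

Expanding $(1+z)^{c(\gamma)}$ gives $Y_U(1+z)=\sum_{\mathcal C}a^{\mathcal C}\,Y_{U\setminus V(\mathcal C)}(z)$, where $\mathcal C$ ranges over the families of disjoint cycles in $U$. Comparing the cases $z=2$ and $z=1$ term by term yields $Y_U(3)\le\e^{2nx}Y_U(2)$. For two independent perfect matchings of $A_U$ drawn as in~\eqref{eq:NV}, this says that $\E(3/2)^c\le\e^{2nx}$. By Jensen's inequality,
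\begin{equation}\label{eq:meanc}
\E\,c\le\frac{2nx}{\ln(3/2)}\le5nx .
\end{equation}

Now let $U$ be the set of vertices on cycles or common edges of $\tau_1$ and $\tau_2$. Condition on $U$ and on both matchings outside $U$. The restrictions to $U$ are then independent perfect matchings of $A_U$ drawn as in~\eqref{eq:NV}, so~\eqref{eq:meanc} applies.
\end{proof}

\begin{lemma}\label{lem:length}
A given vertex $v_0$ lies on a cycle of length $2\ell$ with probability at most $s^{-2}(1+s)^{1-\ell}$.
\end{lemma}

\begin{proof}
Write $Z=Z_s$. For a vertex $v$ of $J$,
\[
Z(J)=sZ(J-v)+\sum_wa_{vw}Z(J-v-w).
\]
This defines a random walk. In state $(J,v)$, it moves to $(J-v,w)$ with probability $a_{vw}Z(J-v-w)/Z(J)$, and it stops with the remaining probability $sZ(J-v)/Z(J)$.

Put $z_w\defeq Z(J-v-w)/Z(J-v)$ and $S\defeq\sum_wa_{vw}z_w$. Since $\sum_wa_{vw}\le1$, the Cauchy--Schwarz inequality shows that the walk stops at $v$ or at the next vertex with probability
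\[
\frac{s\bigl(1+\sum_wa_{vw}z_w^2\bigr)}{s+S}\ge\frac{s(1+S^2)}{s+S}\ge\frac s{1+s}.
\]
So, from any state, it makes at least $2\ell-2$ moves with probability at most $(1+s)^{1-\ell}$.

Let $C=(v_0,v_1,\dots,v_k)$ be a cycle with $k=2\ell-1$, and put $J_i\defeq G-\{v_0,\dots,v_i\}$. The probability that $C$ occurs with $v_0v_1\in\tau_1$ is $a^CZ(J_k)^2/Z(G)^2$. The walk started in $(J_0,v_1)$ follows $v_1,\dots,v_k$ with probability
\[
\frac{Z(J_{k-1})Z(J_k)}{Z(J_0)Z(J_1)}\prod_{i=1}^{k-1}a_{v_iv_{i+1}} .
\]
The first probability divided by the second equals
\[
P_{v_0v_1}(s)\cdot a_{v_kv_0}\cdot\frac{Z(J_0)}{Z(G)}\cdot\frac{Z(J_k)}{Z(J_{k-1})}\le\frac{P_{v_0v_1}(s)}{s^2}.
\]
Summing over $v_2,\dots,v_k$, and then over $v_1$, proves the lemma.
\end{proof}

\subsection{Completing the proof}

By Lemmas~\ref{lem:number} and~\ref{lem:length}, for every integer $L\ge1$,
\[
\frac{\Lambda(s)}n\le10xL+\frac2{s^3}(1+s)^{1-L}.
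\]
For $s\ge t$, choose $L\defeq1+\lceil2y/\ln(1+s)\rceil\le2+2y+2y/s$. The last term is then at most $2x^2/s^3\le2x/s$. Using $y\ge1.75$, we get
\[
\frac{\Lambda(s)}n\le32xy+\frac{22xy}s .
\]
We use this bound for $t\le s\le1/x$. For $s>1/x$ we use $\Lambda(s)/n\le2/s^3$, which follows by summing Lemma~\ref{lem:length} over all $\ell\ge2$. Since $\ln(1/(xt))\le3y/2$, Lemma~\ref{lem:integral} gives
\[
\frac1n\ln\rho(A)\le3t+48xy^2+22t+x^3 .
\]
Finally, $xy^2=t\sqrt{xy^3}\le t\,(3/\e)^{3/2}\le1.16\,t$ and $x^3\le t$. So the right-hand side is at most $82t$. \qed

\end{document}
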